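\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\hPsi}{\hat{\mathbf{\Psi}}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bLambda}{\mathbf{\Lambda}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\pdet}{\operatorname{det}^{\dagger}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{Making the Eigenvector Theorem for Multi-Axis\\ Gaussian Graphical Models Elementary}
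\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Motivation:} Multi-axis Gaussian graphical models can be fitted to very large datasets because the maximum likelihood estimate of each axis's precision matrix shares the eigenvectors of that axis's Gram matrix. The existing proof for the low-rank model differentiates a pseudo-determinant and then applies several identities for partial traces.

\smallskip
\noindent\textbf{Results:} We derive the theorem from the fact that a weighted average is at least its smallest term. The proof uses the spectral theorem and the concavity of the scalar logarithm, and takes no derivatives. It covers tensors of any order, shared axes, singular factors, repeated eigenvalues and lower bounds on the eigenvalues. The same inequality leads to existence and uniqueness of the estimate.

\smallskip
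\noindent\textbf{Supplementary information:} Appendices \ref{app:ks}--\ref{app:exist} contain complete proofs.

\smallskip
\noindent\textbf{Keywords:} Gaussian graphical models, multi-axis models, Kronecker sums, maximum likelihood
\end{abstract}

\section{Introduction}

A table of gene expression values carries information about two networks, one on its genes and one on its cells. A `multi-axis' graphical model estimates both at once. It gives each axis $\ell$ of the data a precision matrix $\bPsi_\ell$, whose off-diagonal entries describe the network on that axis. The data may be a matrix, a tensor, or several tensors with axes in common.

\begin{example}
If transcripts and proteins are measured in the same cells, there are two data matrices and three precision matrices. The one for the cells enters the distribution of both data matrices.
\end{example}

\citet{kalaitzis} proposed combining the axes by a Kronecker sum, and \citet{greenewald} extended the model to tensors. The GmGM method of \citet{gmgm} added shared axes. It also showed that the maximum likelihood estimate (MLE) of $\bPsi_\ell$ has the eigenvectors of the Gram matrix $\bS_\ell$, so that only eigenvalues have to be found by iteration. \citet{source}, which we call the source paper, carried this result over to low-rank precision matrices as their Theorem~1. That theorem is the basis of their million-cell computations. Its proof forms the likelihood equations, using a formula for the derivative of a pseudo-determinant, and simplifies them with `extraction' and `downsampling' lemmas for a partial trace.

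Related results are known in optimization. The closest is due to \citet[Section~3.2]{lin}, who compute a proximal operator for a nonsingular Kronecker sum of two matrices. They hold one factor fixed and use orthogonal invariance to reach scalar equations. There is also a general theory of minimizing a linear function plus a function of the eigenvalues \citep{lewis,ramirez,gowda}. Section~\ref{sec:compare} compares these routes with ours.

In this paper, we prove the eigenvector theorem directly. With the other axes held fixed, the negative log-likelihood is a sum of weighted averages, one for each eigenvector $\bv$ of $\bS_\ell$. The weights are the squared coordinates of $\bv$ in an eigenbasis of $\bPsi_\ell$. At the optimum each average must put all its weight on a single eigenvalue, and this says that $\bv$ is an eigenvector of $\bPsi_\ell$.

The weights are classical. They appear in \citet{hoffman}, and we use them as in the usual proof of Klein's trace inequality \citep[see][]{carlen}. Our contribution is the observation that this computation, applied to one axis at a time, proves the whole theorem for the singular, shared-axis model. None of the results cited above is assumed.

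\section{Materials and methods}

\subsection{Notation}

A dataset is a finite family of tensors $\mathcal{X}^\gamma$, called modalities. We write $\ell\in\gamma$ if $\ell$ is an axis of $\mathcal{X}^\gamma$, and $d_\ell$ for its length. Each axis belongs to at least one modality and occurs at most once in each. The matrix $\mathrm{mat}_\ell[\mathcal{X}^\gamma]$ has as its columns the fibers of $\mathcal{X}^\gamma$ along $\ell$, and
\[
\bS_\ell=\sum_{\gamma\,:\,\ell\in\gamma}\mathrm{mat}_\ell[\mathcal{X}^\gamma]\,\mathrm{mat}_\ell[\mathcal{X}^\gamma]^T .
\]
For a single data matrix $\bX$, these are $\bX\bX^T$ and $\bX^T\bX$. The eigenvalues of $\bS_\ell$ are $e_{\ell,1}\ge\dots\ge e_{\ell,d_\ell}$. Its rank-$r_\ell$ partial eigendecomposition $\bV_\ell\bE_\ell\bV_\ell^T$ keeps the first $r_\ell$ of them, with orthonormal eigenvectors as the columns of $\bV_\ell$.

The Kronecker sum $\bigoplus_{\ell\in\gamma}\bPsi_\ell$ is $\sum_{\ell\in\gamma}\bI\otimes\dots\otimes\bPsi_\ell\otimes\dots\otimes\bI$, with $\bPsi_\ell$ in the position of axis $\ell$. The pseudo-determinant $\pdet$ is the product of the nonzero eigenvalues.

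\subsection{Assumptions}

We need three of the source paper's modeling assumptions.

\begin{assumption}\label{ass:ks}
The modalities are independent, and each has a Kronecker-sum precision matrix \citep{kalaitzis,gmgm}.
\end{assumption}

\begin{assumption}\label{ass:rank}
$\bPsi_\ell$ is symmetric positive semidefinite of rank $r_\ell$, where $1\le r_\ell\le d_\ell$.
\end{assumption}

\begin{assumption}\label{ass:floor}
The nonzero eigenvalues of $\bPsi_\ell$ lie in $T_\ell=\{t>0:t\ge\epsilon_\ell\}$, for a given $\epsilon_\ell\ge0$.
\end{assumption}

The last is the source paper's Assumption~4, in the form used in its existence proof. Taking $\epsilon_\ell=0$ removes it. We call a matrix satisfying Assumptions \ref{ass:rank} and \ref{ass:floor} a \emph{factor} for axis $\ell$.

\subsection{The model}

The source paper builds its singular distribution by embedding a smaller Gaussian tensor isometrically along each axis. Modality $\gamma$ is therefore supported on $W^\gamma=\bigotimes_{\ell\in\gamma}\range\bPsi_\ell$. Up to an additive constant, twice the negative log-likelihood is
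\begin{equation}\label{eq:F}
F(\{\bPsi_\ell\})=\sum_\ell\tr[\bS_\ell\bPsi_\ell]-\sum_\gamma\log\pdet\bOmega^\gamma .
\end{equation}

Two versions of $\bOmega^\gamma$ occur in that paper. Its displayed density uses the whole of $\bigoplus_{\ell\in\gamma}\bPsi_\ell$, while its algorithm uses the restriction of this matrix to $W^\gamma$. They can differ: for the factors $\diag(a,0)$ and $\diag(b,0)$, the pseudo-determinants are $ab(a+b)$ and $a+b$. All our statements and proofs hold for either version.

A tensor lies in $W^\gamma$ exactly when its fibers along each axis $\ell$ lie in $\range\bPsi_\ell$. The data thus lie in the support exactly when
\begin{equation}\label{eq:support}
\range\bS_\ell\subseteq\range\bPsi_\ell\qquad\text{for every }\ell .
\end{equation}
An \emph{MLE} is a family of factors that minimizes \eqref{eq:F} subject to \eqref{eq:support}.

From now on the $\bS_\ell$ may be arbitrary positive semidefinite matrices. This includes truncated Gram matrices, as well as the Gram matrices of rank-transformed data used for Gaussian copulas.

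\subsection{Theory}

The main result is Theorem~1 of \citet{source}. We prove it in Appendix~\ref{app:mle}, in the following slightly stronger form.

\begin{theorem}\label{thm:main}
Let $\{\hPsi_\ell\}$ be an MLE. For each axis $\ell$, every eigenvector of $\bS_\ell$ is an eigenvector of $\hPsi_\ell$, and the two matrices have the same range. In particular, the columns of $\bV_\ell$ are eigenvectors of $\hPsi_\ell$.
\end{theorem}

Since every eigenvector is covered, it does not matter how many are kept or how they are chosen at a repeated eigenvalue. Fixing the ranks also loses nothing, because an estimate that is optimal over several choices of ranks is optimal for its own.

If $r_\ell<\rank\bS_\ell$, no factor satisfies \eqref{eq:support}. The source paper's appendix excludes this case by hypothesis, but its main text does not, so we treat it too. One can either drop \eqref{eq:support} or truncate $\bS_\ell$. The eigenvector property holds under both choices. The first is covered by the next theorem, which allows any ranks.

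\begin{theorem}\label{thm:free}
Let $\{\hPsi_\ell\}$ minimize \eqref{eq:F} over all families of factors. Each $\bS_\ell$ has an orthonormal eigenbasis, ordered by decreasing eigenvalue, that consists of eigenvectors of $\hPsi_\ell$ and whose last $r_\ell$ members span $\range\hPsi_\ell$. Every ordered orthonormal eigenbasis has this property, unless $r_\ell<d_\ell$ and $e_{\ell,d_\ell-r_\ell}=e_{\ell,d_\ell-r_\ell+1}$.
\end{theorem}

The exception is unavoidable (Example~\ref{ex:tie}). Truncation is the choice made by the source paper's algorithm. For it, Appendix~\ref{app:exist} also recovers that paper's existence and uniqueness theorem.

\begin{theorem}\label{thm:exist}
Suppose that $\epsilon_\ell>0$ and $r_\ell\le\rank\bS_\ell$ for all $\ell$, and replace each $\bS_\ell$ by $\bV_\ell\bE_\ell\bV_\ell^T$. Then an MLE exists. Every MLE has the form $\{\bV_\ell\bLambda_\ell\bV_\ell^T\}$ with $\bLambda_\ell$ diagonal, and all MLEs give the same $\bOmega^\gamma$.
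\end{theorem}

\section{Algorithm}

By Theorem~\ref{thm:exist}, one partial eigendecomposition per axis leaves only $\bLambda_\ell=\diag(\lambda_{\ell,1},\dots,\lambda_{\ell,r_\ell})$ to be found. The eigenvalues of a Kronecker sum are sums of eigenvalues of its terms (Appendix~\ref{app:ks}), so \eqref{eq:F} becomes the convex function
\begin{equation}\label{eq:H}
H(\lambda)=\sum_\ell\sum_{i=1}^{r_\ell}e_{\ell,i}\lambda_{\ell,i}
-\sum_\gamma\sum_{(i_\ell)_{\ell\in\gamma}}\log\sum_{\ell\in\gamma}\lambda_{\ell,i_\ell},
\qquad \lambda_{\ell,i}\ge\epsilon_\ell\quad(i\le r_\ell).
\end{equation}
For the restricted $\bOmega^\gamma$, the sum is over tuples with all $i_\ell\le r_\ell$. For the whole Kronecker sum, it is over tuples with some $i_\ell\le r_\ell$, where $\lambda_{\ell,i}=0$ for $r_\ell<i\le d_\ell$. The eigenvalue update in the source paper is a gradient step for the restricted version of $H/2$.

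\section{Results}

\subsection{Comparison with earlier arguments}\label{sec:compare}

The proof of Theorem~\ref{thm:main} lists the eigenvalues of a Kronecker sum (Lemma~\ref{lem:axis}) and examines when one inequality is tight (Lemma~\ref{lem:average}). The derivative of the pseudo-determinant, the partial trace, and the extraction and downsampling lemmas are all absent. Tensor order and shared axes affect only a list of nonnegative numbers, whose values play no role.

The proof also settles two points that need extra work when one starts from the likelihood equations. First, those equations need not hold when an eigenvalue equals its lower bound. Second, they show that an eigenbasis of $\hPsi_\ell$ diagonalizes $\bS_\ell$, whereas the algorithm needs the converse. The two statements differ when $\bS_\ell$ has repeated eigenvalues.

The routes from optimization need stronger tools. An argument by orthogonal invariance requires uniqueness of the minimizer. Here that would come from strict concavity of $\log\det$ as a function of a matrix, and it can fail in the setting of Theorem~\ref{thm:free}. Theorem~3.2 of \citet{gowda}, applied to symmetric matrices, rests on Fan's trace inequality and its equality case. It yields some common eigenbasis, and a further argument is needed to reach a prescribed one. Lemma~\ref{lem:average} starts from the prescribed basis and uses only scalar convexity.

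\subsection{Two small datasets}

\begin{example}\label{ex:tie}
Take $\bX=\bI_2$ and $r_1=r_2=1$, and drop \eqref{eq:support}. Then $F$ depends only on the eigenvalues of the factors, so every line in $\mathbb{R}^2$ is the range of $\hPsi_1$ for some minimizer. No vector is an eigenvector of all these matrices. The choice of basis in Theorem~\ref{thm:free} is therefore necessary.
\end{example}

\begin{example}\label{ex:minor}
Take $\bX=\diag(2,1)$ and $r_1=r_2=1$. After truncation, both estimated factors are multiples of $\diag(1,0)$. If \eqref{eq:support} is dropped instead, both are multiples of $\diag(0,1)$. A similar preference for directions of small variance occurs in probabilistic minor component analysis \citep{williams}.
\end{example}

\section{Discussion}

The eigenvector theorem depends on one feature of the Kronecker sum. As a function of a single factor, its log-determinant is a sum of one strictly concave, increasing function over that factor's nonzero eigenvalues. The proof applies to any other way of combining the axes that has this feature.

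Example~\ref{ex:minor} also clarifies the role of the low-rank approximation. The likelihood aligns the estimate with the eigenvectors of the data, but it is the truncation that places the range of the estimate on the leading ones. The source paper's hypothesis test and experiments are separate from these questions, and we have not considered them.

\begin{thebibliography}{99}

\bibitem[Andrew et~al.(2024a)]{gmgm}
B.~Andrew, D.~R. Westhead and L.~Cutillo.
GmGM: a fast multi-axis Gaussian graphical model.
\emph{AISTATS}, PMLR 238:2053--2061, 2024.

\bibitem[Andrew et~al.(2024b)]{source}
B.~Andrew, E.~L. Harris, J.~A. Poulter, D.~R. Westhead and L.~Cutillo.
Making multi-axis Gaussian graphical models scalable to millions of cells.
arXiv:2407.19892, 2024. Numbering follows the 2026 version.

\bibitem[Carlen(2010)]{carlen}
E.~A. Carlen.
Trace inequalities and quantum entropy: an introductory course.
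In \emph{Entropy and the Quantum}, Contemp. Math. 529:73--140, 2010.

\bibitem[Gowda(2019)]{gowda}
M.~S. Gowda.
Optimizing certain combinations of spectral and linear/distance functions over spectral sets.
arXiv:1902.06640, 2019.

\bibitem[Greenewald et~al.(2019)]{greenewald}
K.~Greenewald, S.~Zhou and A.~Hero.
Tensor graphical lasso (TeraLasso).
\emph{J. R. Stat. Soc. B}, 81:901--931, 2019.

\bibitem[Hoffman and Wielandt(1953)]{hoffman}
A.~J. Hoffman and H.~W. Wielandt.
The variation of the spectrum of a normal matrix.
\emph{Duke Math. J.}, 20:37--39, 1953.

\bibitem[Kalaitzis et~al.(2013)]{kalaitzis}
A.~Kalaitzis, J.~Lafferty, N.~D. Lawrence and S.~Zhou.
The bigraphical lasso.
\emph{ICML}, PMLR 28:1229--1237, 2013.

\bibitem[Lewis(1996)]{lewis}
A.~S. Lewis.
Convex analysis on the Hermitian matrices.
\emph{SIAM J. Optim.}, 6:164--177, 1996.

\bibitem[Lin and Zhang(2024)]{lin}
M.~Lin and Y.~Zhang.
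DNNLasso: scalable graph learning for matrix-variate data.
\emph{AISTATS}, PMLR 238:316--324, 2024.

\bibitem[Ram\'irez et~al.(2013)]{ramirez}
H.~Ram\'irez, A.~Seeger and D.~Sossa.
Commutation principle for variational problems on Euclidean Jordan algebras.
\emph{SIAM J. Optim.}, 23:687--694, 2013.

\bibitem[Williams and Agakov(2002)]{williams}
C.~K.~I. Williams and F.~V. Agakov.
Products of Gaussians and probabilistic minor component analysis.
\emph{Neural Computation}, 14:1169--1182, 2002.

\end{thebibliography}

\appendix

\section{A Kronecker sum lemma}\label{app:ks}

In this appendix and the next, we vary the factor of one axis $\ell$, hold the other factors fixed, and drop the subscript $\ell$.

\begin{lemma}\label{lem:axis}
There is a strictly increasing, strictly concave function $\varphi$ on $T$ such that $F$ equals, up to an additive constant,
\[
G(\bPsi)=\tr[\bS\bPsi]-\sum_{j=1}^r\varphi(\lambda_j),
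\]
where $\lambda_1,\dots,\lambda_r$ are the nonzero eigenvalues of the factor $\bPsi$.
\end{lemma}

\begin{proof}
Tensor products of eigenvectors, one from each factor, form an eigenbasis of a Kronecker sum, and the eigenvalues add. Restricting to $W^\gamma$ keeps the products in which every chosen eigenvalue is nonzero. In either version, the eigenvalues of the $\bOmega^\gamma$ that vary with $\bPsi$ are the numbers $\lambda_j+c$. Here $c$ runs over a fixed nonempty list $C$ of nonnegative numbers, namely the sums contributed by the other axes in the modalities containing $\ell$. Take $\varphi(t)=\sum_{c\in C}\log(t+c)$.
\end{proof}

\section{Finding the eigenvectors of the estimator}\label{app:mle}

\begin{lemma}\label{lem:average}
Let $\bPsi$ be a factor whose range has an orthonormal basis $\bv_1,\dots,\bv_r$ with $\bS\bv_i=e_i\bv_i$. Then $G(\bPsi)\ge G(\sum_i t_i\bv_i\bv_i^T)$ for some $t_1,\dots,t_r\in T$. If $\bPsi$ minimizes $G$ among the factors with its range, then $\bPsi\bv_i=t_i\bv_i$ and $e_i\ne0$ for every $i$.
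\end{lemma}

\begin{proof}
Write $\bPsi=\sum_{j=1}^r\lambda_j\bu_j\bu_j^T$ with the $\bu_j$ orthonormal, and put
\[
w_{ij}=(\bv_i^T\bu_j)^2,\qquad f_i(t)=e_it-\varphi(t).
\]
The $\bu_j$ and the $\bv_i$ are orthonormal bases of the same space. So every row and column of $(w_{ij})$ sums to $1$, and $\tr[\bS\bPsi]=\sum_j\lambda_j\bu_j^T\bS\bu_j=\sum_{i,j}w_{ij}e_i\lambda_j$. Choose $t_i$ among $\lambda_1,\dots,\lambda_r$ to make $f_i(t_i)$ smallest. Then
\begin{equation}\label{eq:key}
G(\bPsi)=\sum_i\sum_jw_{ij}f_i(\lambda_j)\ \ge\ \sum_if_i(t_i)=G\Big(\sum_it_i\bv_i\bv_i^T\Big).
\end{equation}

Now let $\bPsi$ be a minimizer. For any values $t_i\in T$, the matrix on the right is a factor with the same range as $\bPsi$, and the last equality holds. Hence \eqref{eq:key} is tight, and each $t_i$ minimizes $f_i$ over all of $T$. As $f_i$ is strictly convex, it has no other minimizer. Tightness thus forces $w_{ij}=0$ whenever $\lambda_j\ne t_i$, that is, $\bPsi\bv_i=t_i\bv_i$. Finally $e_i\ne0$, because the strictly decreasing function $-\varphi$ has no minimizer on $T$.
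\end{proof}

\begin{theorem*}[Theorem~\ref{thm:main}]
At an MLE, every eigenvector of $\bS$ is an eigenvector of $\hPsi$, and $\range\hPsi=\range\bS$.
\end{theorem*}

\begin{proof}
By \eqref{eq:support}, $\bS$ maps $\range\hPsi$ into itself, so this space has an orthonormal basis of eigenvectors of $\bS$. Every factor with the same range also satisfies \eqref{eq:support}, so Lemma~\ref{lem:average} applies to any such basis. Since all $e_i\ne0$, the matrices $\bS$ and $\hPsi$ have the same range, and hence the same kernel. A unit eigenvector of $\bS$ either lies in this kernel or can be taken as $\bv_1$.
\end{proof}

This completes the proof of the main theorem. If \eqref{eq:support} is dropped, we no longer know in advance that $\range\hPsi$ is spanned by eigenvectors of $\bS$. The same computation, with a full eigenbasis, shows that it is.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
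Write $\hPsi=\sum_{j=1}^r\lambda_j\bu_j\bu_j^T$ as before, and let $R$ be its range. Take an orthonormal eigenbasis $\bv_1,\dots,\bv_d$ of $\bS$ with $e_1\ge\dots\ge e_d$. Define $w_{ij}$, $f_i$ and $t_i$ as in Lemma~\ref{lem:average}, now for all $i\le d$.

The columns of $(w_{ij})$ still sum to $1$. The sum $p_i$ of row $i$ is the squared length of the projection of $\bv_i$ onto $R$, so $0\le p_i\le1$ and $\sum_ip_i=r$. Since all $\lambda_j>0$, the number $m_i=f_i(t_i)=\min_j(e_i\lambda_j-\varphi(\lambda_j))$ is a strictly increasing function of $e_i$. With $q=d-r+1$,
\begin{align*}
G(\hPsi)=\sum_{i,j}w_{ij}f_i(\lambda_j)&\ge\sum_ip_im_i\\
&=\sum_{i\ge q}m_i+\sum_{i<q}p_i(m_i-m_q)+\sum_{i\ge q}(1-p_i)(m_q-m_i).
\end{align*}
The first sum in the last line is the value of $G$ at the factor $\sum_{i\ge q}t_i\bv_i\bv_i^T$. All the remaining terms are nonnegative, so by optimality they vanish. Thus $\bv_i\perp R$ when $e_i>e_q$, and $\bv_i\in R$ when $e_i<e_q$.

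It follows that $R$ is the sum of the eigenspaces below $e_q$ and a subspace of the eigenspace of $e_q$. After a change of basis within that eigenspace, $R$ is spanned by $\bv_q,\dots,\bv_d$. If $q=1$ or $e_{q-1}>e_q$, counting dimensions shows that no change is needed. The vectors $\bv_1,\dots,\bv_{q-1}$ now lie in the kernel of $\hPsi$, and the others are eigenvectors of $\hPsi$ by Lemma~\ref{lem:average}.
\end{proof}

\section{Existence and uniqueness}\label{app:exist}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
After truncation $\rank\bS_\ell=r_\ell$, so \eqref{eq:support} says that the columns of $\bV_\ell$ span $\range\bPsi_\ell$. Apply the first assertion of Lemma~\ref{lem:average} to each axis in turn. This replaces any feasible family by one of the form $\{\bV_\ell\bLambda_\ell\bV_\ell^T\}$ without increasing $F$. For existence, it is therefore enough that the function $H$ in \eqref{eq:H} attains its minimum.

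Let $a>0$ be the smallest retained $e_{\ell,i}$, let $b$ be the number of logarithms in \eqref{eq:H}, and let $L$ be the number of axes. If $M$ is the largest coordinate of $\lambda$, then $H(\lambda)\ge aM-b\log(LM)$, which tends to infinity with $M$. As $H$ is continuous on the closed set $\{\lambda_{\ell,i}\ge\epsilon_\ell\}$, it has a minimizer.

By Theorem~\ref{thm:main}, every MLE has the form $\{\bV_\ell\bLambda_\ell\bV_\ell^T\}$, so its eigenvalues minimize $H$. If two minimizers gave different arguments to some logarithm in \eqref{eq:H}, their midpoint would be strictly better. These arguments are the nonzero eigenvalues of the $\bOmega^\gamma$, in tensor-product eigenbases that do not depend on $\lambda$. Hence all MLEs give the same $\bOmega^\gamma$.
\end{proof}

\end{document}
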